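# When an unknown regression function acts on the residual as a normal measurement error

Claude

*Autonomous unpublished manuscript*

**Summary:** Consider the model $Y=m(X)+Z$, where $X$ has an arbitrary distribution on $[0,1]^d$, $m$ is Hölder smooth of order $\beta$, and $Z$ is independent of $X$. The density of $Z$ has exponentially decreasing tails and is, relative to its own size, smooth of order $\alpha>1$. We compare $n$ regression observations with observations of $Z$ that are shifted by an unknown constant and blurred by normal errors of size $n^{-\beta/(2\beta+d)}$. The comparison covers all decision problems about the residual density with bounded loss. It refers to the worst design and regression function, and allows factors $1\pm\varepsilon$ in the sample size and $n^{\pm\varepsilon}$ in the error size. In this sense the two experiments are equivalent if and only if
$$d<4\beta\quad\text{and}\quad d/\beta\le\min\Big\{4(\alpha-1),\ \alpha-1+\sqrt{(\alpha-1)(\alpha+3)}\Big\}.$$
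If the condition fails, no other polynomially decreasing error size gives an equivalence. For Lipschitz continuous $m$ and $\alpha=2$ the condition is $d\le3$.

*AMS subject classifications.* Primary: 62G08, 62B15; Secondary: 62G07.

*Key words and phrases:* regression residual, comparison of experiments, deconvolution, partitioning regression estimation, cumulants.

## 1 Introduction

Suppose that a real response $Y$ depends on a feature vector $X\in[0,1]^d$ through the additive noise model
$$Y=m(X)+Z. \tag{1.1}$$
The residual $Z$ is independent of $X$ and has mean zero and density $f$. The distribution $\mu$ of $X$ is unknown and unrestricted. We observe $n$ independent copies of $(X,Y)$ and wish to learn about $f$, so $m$ and $\mu$ are nuisance parameters.

If $m_n$ is a regression estimate and $(X,Y)$ is a new observation, then
$$Y-m_n(X)=Z+W,\qquad W=m(X)-m_n(X). \tag{1.2}$$
Given the training data, $W$ is independent of $Z$ and thus resembles a measurement error. However, its distribution is unknown and need not be normal. Moreover, passing to (1.2) discards the covariates, which may carry further information. We determine when the regression problem nevertheless reduces to observing $Z$ with a normal error of known size.

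Particular characteristics of $Z$ have been studied extensively. For its distribution function see Akritas and Van Keilegom [1], Müller et al. [14] and Neumeyer and Van Keilegom [15]. For its variance see Robins et al. [18], Shen et al. [20] and Aronow and Lopatto [2]. There, for $m$ of smoothness $\beta$, the parametric rate ends at $d=4\beta$.

## 2 The comparison with normal measurement errors

Devroye et al. [5] constructed an $L_1$ consistent estimate of $f$. For a univariate covariate and smooth $m$ and $f$, Efromovich [6] proved that estimated residuals give the same sharp asymptotics of the mean integrated squared error as the true ones. Pointwise results are due to Plancade [17] and Samb [19].

Our starting point is the paper of Györfi and Walk [8], who ask how much is lost against an oracle that observes $Z$. By expanding the density of (1.2), they obtain the $L_1$ rate $n^{-2/5}+n^{-2/(d+2)}$ for bounded $X$, Lipschitz continuous $m$, and twice differentiable $f$ with compact support. This is the oracle rate if $d\le3$.

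Each of these results concerns one loss function. We seek an answer for all bounded losses, using the comparison of experiments of Le Cam [11] (see Brown and Low [3] and Nussbaum [16] for the classical nonparametric cases).

Fix $\beta,L>0$ and $\alpha>1$, and put
$$s=\frac\beta d,\qquad \gamma=\frac{\beta}{2\beta+d},\qquad \ell=\lceil\alpha\rceil-1 .$$
We assume $\|m\|_\beta\le L$. This means that $L$ bounds all partial derivatives of $m$ of order less than $\beta$, and the Hölder constants, with exponent $\beta+1-\lceil\beta\rceil$, of the highest ones. The density $f$ is positive and satisfies, for all $z,z'$,
$$
\begin{gathered}
|f^{(i)}(z)|\le Mf(z)\quad(1\le i\le\ell),\qquad \mathbb E\{e^{|Z|/M}\}\le2,\\
|f^{(\ell)}(z)-f^{(\ell)}(z')|\le M\big(f(z)+f(z')\big)|z-z'|^{\alpha-\ell}.
\end{gathered}\tag{2.1}
$$
Here $M\ge M_0(\alpha)$ with a sufficiently large constant $M_0(\alpha)$. The bound $M$ may be fixed or may grow as $n^{o(1)}$.

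Let $\mathcal R_n$ be the resulting regression experiment. In the *deconvolution experiment* $\mathcal D(N,\sigma)$ one observes
$$\theta+Z_i+\sigma\xi_i,\qquad 1\le i\le N,$$
where the $\xi_i$ are independent standard normal variables, independent of the $Z_i$. The value of $\sigma$ is known, and $|\theta|\le L/2$ is a nuisance parameter. Deconvolution with small $\sigma$ was studied by Fan [7] and Delaigle [4].

Write $\mathcal E_n\succeq\mathcal E_n'$ if the data of $\mathcal E_n$ admit a randomized transformation, free of unknown parameters, with the following property. Uniformly in all parameters, the distribution of its output is within $o(1)$ in total variation of a mixture, over the nuisance parameter, of distributions of $\mathcal E'_n$ with the same $f$.

In that case any decision rule for $\mathcal E'_n$ can be applied to the output. For any loss with values in $[0,1]$ that depends on $f$ and the decision, its risk at each $f$, maximized over the nuisance parameter, increases by at most $o(1)$.

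For $\rho>0$ and $0<\varepsilon<1$ consider the relations
$$\mathcal R_n\succeq\mathcal D\big((1-\varepsilon)n,\,n^{-\rho}\big), \tag{2.2}$$
$$\mathcal D\big((1+\varepsilon)n,\,n^{-\rho}\big)\succeq\mathcal R_n. \tag{2.3}$$
We say that *$m$ acts as a normal error with exponent $\rho^*>0$* if, for every $\varepsilon$, (2.2) holds for all $\rho<\rho^*$ and (2.3) holds for all $\rho>\rho^*$.

**Theorem 2.1** *Assume (1.1), $\|m\|_\beta\le L$ and (2.1) with $\alpha>1$, and let $\mu$ range over all distributions on $[0,1]^d$. Then $m$ acts as a normal error with some exponent if and only if*
$$d<4\beta\quad\text{and}\quad \frac d\beta\le\min\Big\{4(\alpha-1),\ \alpha-1+\sqrt{(\alpha-1)(\alpha+3)}\Big\}. \tag{2.4}$$
*In this case $\gamma$ is such an exponent. It is the only one if $d/\beta>2(\alpha-1)$.*

The theorem follows from separate results on the two directions. For integers $j\ge1$ put $e_j=j^2\gamma/(j-1+2\gamma)$, and define
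$$\rho_j=\frac{e_j-1/2}{j-\alpha}\quad(j>\alpha),\qquad \rho^-=\inf_{j>\alpha}\rho_j,\qquad \rho^+=\max\Big\{\gamma,\frac{2\beta}{4\alpha\beta+d}\Big\}.$$
We shall use the identities
$$e_j=j\gamma+t_j,\quad t_j=\frac{j\gamma(1-2\gamma)}{j-1+2\gamma},\qquad 2e_j-1=\frac{(j-1)(2(j+1)\gamma-1)}{j-1+2\gamma}. \tag{2.5}$$
The sequence $t_j$ decreases to $\gamma(1-2\gamma)$. If $d<4\beta$, that is $\gamma>1/6$, then $e_j>1/2$ for all $j\ge2$.

**Theorem 2.2** *Under the assumptions of Theorem 2.1, the following statements hold for every $0<\varepsilon<1$.*

*a) If $d<4\beta$, then (2.2) holds for $\rho<\rho^-$.*

*b) In every dimension, (2.3) holds for $\rho>\rho^+$.*

*c) If $d\ge4\beta$, then (2.2) fails for every $\rho>0$.*

*d) If $d/\beta>2(\alpha-1)$, then (2.2) fails for $\rho>\rho^-$, and (2.3) fails for $\rho<\gamma$.*

*e) If $\rho^+>\gamma$, then (2.3) fails for some $\rho>\gamma$. If in addition $\beta\le1$, it fails for all $\rho<\rho^+$.*

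PROOF OF THEOREM 2.1. By (2.5),
$$\rho_j-\gamma=\frac{\alpha\gamma+t_j-1/2}{j-\alpha}\to0,$$
so $\rho^-\le\gamma\le\rho^+$. Moreover, $\rho^-=\gamma$ if and only if $\gamma(\alpha+1-2\gamma)\ge1/2$. Since $1/\gamma=2+d/\beta$, this means $d/\beta\le\alpha-1+\sqrt{(\alpha-1)(\alpha+3)}$. Likewise, $\rho^+=\gamma$ if and only if $d/\beta\le4(\alpha-1)$. Thus a) and b) show that (2.4) is sufficient.

Conversely, let $\rho^*$ be an exponent. Part c) gives $d<4\beta$. If $d/\beta\le2(\alpha-1)$, the second condition in (2.4) is automatic. Otherwise d) gives $\gamma\le\rho^*\le\rho^-$, hence $\rho^*=\rho^-=\gamma$. Then e) gives $\rho^+=\gamma$. □

For $\alpha=2$, condition (2.4) reads $d/\beta\le1+\sqrt5$. For Lipschitz continuous $m$ it therefore holds exactly when $d\le3$. For $d=3$ the exponent $1/5$ is unique, and the oracle is strictly more informative than the regression data, although the rate in [8] shows no loss. Beyond the threshold, a single cumulant of $W$ can be the obstacle. For example, if $\alpha=\beta=2$ and $d=7$, then $\rho^-=\rho_7=9/50<2/11=\gamma$.

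Parts a) and b) clearly extend to densities within $L_1$ distance $o(1/n)$ of the class (2.1). With $M$ a suitable power of $\ln n$, this covers the normal density and the compactly supported density proportional to $e^{-1/(1-z^2)}$. Indeed, one may level off $(\ln f)'$ smoothly beyond the points where $f=e^{-\ln^2n}$.

We make no claim for general compactly supported densities. Also, the unfavorable designs constructed below have densities bounded by $2^d$, but they are not uniform on the cube. For $\beta>1$ and $\rho^+>\gamma$ we do not determine the exact critical exponent in (2.3).

**Notation and two inequalities.** Constants $C,c>0$ and all limits are uniform in $f,m,\mu,\theta$, and $n$ is large. We write $a\lesssim b$ for $a\le C(M\ln n)^Cb$, and $a\asymp b$ for $cb\le a\le Cb$. Put $\Lambda=\lceil\ln^2n\rceil$ and $\|u\|_f=\sup|u|/f$. Let $\phi_\sigma$ be the $N(0,\sigma^2)$ density, and let $K_b(z)=K(z/b)/b$.

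Condition (2.1) implies $f(z+t)\le e^{M|t|}f(z)$. Hence, by Taylor's formula, every signed measure $\pi$ satisfies
$$\|f*\pi\|_f\le2M\Big(\sum_{i=0}^{\ell}\Big|\int t^i\pi(dt)\Big|+\int|t|^\alpha e^{M|t|}\,|\pi|(dt)\Big). \tag{2.6}$$

Put $H^2(p_0,p_1)=\int(\sqrt{p_0}-\sqrt{p_1})^2$. The total variation distance is at most $H$, and $H^2$ is subadditive over products. If $p_1-p_0=u+v$ and $Q$ is a positive density, then
$$H^2(p_0,p_1)\le2\int|u|+8\int\frac{v^2}{Q}+\int_{\{p_0<Q/2\}}Q. \tag{2.7}$$
Indeed, the integrand of $H^2$ is at most $\min\{|u+v|,(u+v)^2/p_0\}$. Where $|u|\ge|v|$, this is at most $2|u|$. Elsewhere it is at most $8v^2/Q$ if $p_0\ge Q/2$, and at most $2|v|\le v^2/Q+Q$ otherwise.

## 3 From partitioning regression estimates to normal errors

We estimate the cumulants of $W$ and add an artificial noise that cancels them.

Put $r_0=n^{-\gamma}$ and $\nu=\lfloor n/\ln n\rfloor$. Fix an integer $J\ge2$ and set aside $J+1$ training samples of size $\nu$, numbered $a=0,\dots,J$. Let $\mathcal P_0$ be a cubic partition with
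$$|\mathcal P_0|\asymp r_0^{-1/s}=nr_0^2.$$
Halving the side length $l$ times gives $\mathcal P_l$. Put $\lambda_l=2^{dl}$, and let $l^*$ be the last level with $|\mathcal P_l|\le\nu/\Lambda^2$. Then $\lambda_{l^*}\gtrsim r_0^{-2}$.

Fix $a$ and $l\le l^*$. Let $x$ lie in a cell $A\in\mathcal P_l$ containing $N_A$ covariates of sample $a$. Call $x$ *admissible* if $N_A\ge\nu/(\Lambda|\mathcal P_l|)$ and there are weights on these covariates with
$$\sum_iw_i(x)^2\le\Lambda/N_A,\qquad \sum_iw_i(x)P(X_i)=P(x)$$
for all polynomials $P$ of degree less than $\beta$. Take the shortest such vector $w(x)$. It belongs to the space $V_A$ of restrictions of these polynomials to the covariates in $A$, whose dimension is bounded by a constant $p$. Put
$$m_{a,l}(x)=\sum_iw_i(x)Y_i,\qquad Z_{a,l}(x)=\sum_iw_i(x)Z_i .$$

Let $S$ be the set of points that are admissible for all $a$ and $l$. It depends on the training covariates only. Given these, and since $\sum_i|w_i|\le\sqrt\Lambda$, we have on $S$
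$$|m_{a,l}-Z_{a,l}-m|\lesssim r_0\lambda_l^{-s},\qquad \operatorname{Var}Z_{a,l}(x)\lesssim1/N_A\lesssim r_0^2\lambda_l. \tag{3.1}$$
Our regression estimate is $m_n=m_{0,0}$, and $\Delta=m-m_n$.

**Lemma 3.1** *With probability tending to one, $\mu(S)=1-o(1)$ and $\sup_S|\Delta|\lesssim r_0$. Moreover, for $0<\delta\le1$ the training covariates determine a partition of $S$ into $\lesssim nr_0^2\delta^{-c_0}$ sets, on each of which $\Delta$ varies by at most $\delta r_0$. Here $c_0=1/s$ if $\beta\le1$, and $c_0=d+p$ otherwise.*

PROOF. Fix a level and consider $\nu+1$ covariates. We count those that are not admissible with respect to the other $\nu$. The condition on $N_A$ fails for at most $\nu/\Lambda+|\mathcal P_l|$ of them.

In any other cell, with $N+1$ points, we have $N\ge\Lambda$. Let $\Pi$ be the orthogonal projection onto the restrictions of the polynomials to these points. If $\Pi_{ii}<1$, the weights $\Pi_{ik}/(1-\Pi_{ii})$, $k\ne i$, reproduce polynomials at $X_i$ and have squared norm $\Pi_{ii}/(1-\Pi_{ii})$. Thus $X_i$ is admissible if $\Pi_{ii}\le\Lambda/(2N)$. Since $\operatorname{tr}\Pi\le p$, there are at most $2pN/\Lambda$ exceptions. Exchangeability and summation over $a$ and $l$ give $\mathbb E\{\mu(S^c)\}\le C/\ln n$.

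Now let $A\in\mathcal P_0$ meet $S$, and let $m_A$ be $m$ minus its Taylor polynomial at the center of $A$. Then $|m_A|\le Cr_0$ on $A$, and
$$\Delta(x)=m_A(x)-w(x)\cdot y_A\qquad(x\in S\cap A),$$
where $y_A$ is the projection of $(m_A(X_i)+Z_i)_i$ onto $V_A$. Apply Bernstein's inequality to an orthonormal basis of $V_A$. With probability tending to one, all these cells satisfy $|y_A|\lesssim r_0\sqrt{N_A}+1\lesssim r_0\sqrt{N_A}$. This proves the bound on $\Delta$.

If $\beta\le1$, then $m_n$ is constant on $S\cap A$, and it suffices to divide $A$ into $O(\delta^{-1/s})$ cubes. If $\beta>1$, then $m_A$ varies by at most $\delta r_0/2$ on each of $O(\delta^{-d})$ subcubes. The vector $\sqrt{N_A}\,w(x)$ lies in a ball of radius $\sqrt\Lambda$ in $V_A$. Dividing this ball into $\lesssim\delta^{-p}$ parts makes the variation of $w(x)\cdot y_A$ at most $\delta r_0/2$ as well. □

Of the remaining observations we retain those with $X\in S$. With probability tending to one there are $n-o(n)$ of them. Given the training samples and the retention indicators, they are i.i.d. Their covariate has distribution $\mu_S=\mu(\cdot\mid S)\le2\mu$, and (1.2) holds with $|W|\lesssim r_0$. Let $\kappa_j$ be the $j$th cumulant of $W$.

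The next lemma uses a truncated multilevel expansion, an idea known from Kerkyacharian and Picard [10]. The exponent $e_j/j$ is that of Lepski et al. [12] for estimating an $L_j$ norm with even $j$.

**Lemma 3.2** *Let $d<4\beta$. From the training samples and $\nu$ retained observations one can compute $\hat\kappa_2,\dots,\hat\kappa_J$ such that, with probability tending to one, $|\hat\kappa_j-\kappa_j|\lesssim n^{-e_j}$.*

PROOF. It suffices to estimate each moment $\int\Delta^jd\mu_S$ with error $\lesssim r_0^jn^{-t_j}$. Indeed, $\kappa_j$ is a polynomial of weight $j$ in the moments, and $t_j$ is decreasing. For $j=1$ the mean of the residuals (1.2) does this, since $e_1=1/2$. Let $j\ge2$.

Condition on sample $0$ and on all training covariates. By Chernoff's bound we may assume that $\mu(A)\le2N_A/\nu$ whenever $N_A\ge\Lambda$. For a retained pair $(X,Y)$ and $1\le a\le j$ put
$$G_{a,0}=m_{a,0}(X)-m_n(X),\qquad G_{a,l^*+1}=Y-m_{a,l^*}(X),$$
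$$G_{a,l}=m_{a,l}(X)-m_{a,l-1}(X)\quad(1\le l\le l^*).$$
Let $\bar G_{a,l}(x)=\mathbb E\{G_{a,l}\mid X=x\}$. By (3.1),
$$\sum_l\bar G_{a,l}=\Delta,\qquad|\bar G_{a,l}|\lesssim r_0\lambda_l^{-s},\qquad\mathbb E\{G_{a,l}^2\mid X\}\lesssim r_0^2\lambda_l. \tag{3.2}$$

Put $\Gamma=n^{t_j/s}$. Our estimate is the average, over $\nu$ retained pairs, of
$$\sum_{\lambda_{l_1}\cdots\lambda_{l_j}\le\Gamma}\ \prod_{a=1}^jG_{a,l_a}.$$
Since $\gamma>1/6$,
$$t_j/s\le t_2/s=\frac{2(1-2\gamma)^2}{1+2\gamma}<4\gamma .$$
Hence at most one index in each product equals $l^*+1$, and the factors are independent given $X$. There are $\lesssim1$ index vectors in all. By (3.2), the omitted ones cause a bias $\lesssim r_0^j\Gamma^{-s}=r_0^jn^{-t_j}$.

Fix an included index vector. Averaging over the retained pairs contributes a variance $\lesssim r_0^{2j}\Gamma/n$. The conditional mean given all training samples is
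$$\int\prod_{a=1}^j\big(\bar G_{a,l_a}+\zeta_a\big)\,d\mu_S, \tag{3.3}$$
where $\zeta_a=Z_{a,l_a}-Z_{a,l_a-1}$, with undefined terms read as zero. These random functions are centered and independent, and $\operatorname{Var}\zeta_a(x)\lesssim r_0^2\lambda_{l_a}$.

Noise terms belonging to cells $A,A'$ of equal or adjacent levels are uncorrelated unless the cells are nested. In that case their covariance is $\lesssim(N_AN_{A'})^{-1/2}$ in absolute value. Summing over such nested pairs,
$$\iint|\operatorname{Cov}(\zeta_a(x),\zeta_a(x'))|\,\mu_S(dx)\mu_S(dx')\lesssim\frac1\nu\sum_{A\subset A'}\sqrt{\mu(A)\mu(A')}\lesssim\frac1n .$$

Expand (3.3), and consider the term that contains $\zeta_a$ exactly for $a$ in a nonempty set $I$. In its second moment use the last bound for an index $a^*\in I$ of highest level, and uniform bounds for the other factors. This gives
$$\lesssim\frac{r_0^{2j-2}}n\prod_{a\in I\setminus\{a^*\}}\lambda_{l_a}\le\frac{r_0^{2j-2}\,\Gamma^{1-1/j}}n=r_0^{2j}n^{-2t_j}.$$
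The right side also dominates $r_0^{2j}\Gamma/n$, because $\Gamma^{1/j}\le n^{2\gamma}$. Chebyshev's inequality completes the proof. □

PROOF OF THEOREM 2.2 a). Put $\sigma=n^{-\rho}$, $\sigma_0=\sqrt{r_0\sigma}$ and $\sigma_1^2=\sigma^2-\sigma_0^2$. As $\rho<\gamma$, we can fix $J$ with $(\sigma_0/\sigma)^{J+1}\le n^{-2}$. Condition on the data used in Lemmas 3.1 and 3.2, and assume that their conclusions hold.

There is a random variable $V$ with $|V|\le C\sigma_0$ whose first $J$ cumulants are
$$0,\quad\sigma_0^2-\hat\kappa_2,\quad-\hat\kappa_3,\ \dots,\ -\hat\kappa_J.$$
To see this, note that the required moments of $V/\sigma_0$ converge to the standard normal ones. On the $J+1$ Gauss–Hermite nodes, the moments of orders $0,\dots,J$ determine the weights linearly. The limiting weights are positive.

To each unused retained residual (1.2) add an independent copy of $V+\sigma_1\xi$. The result is $\theta+Z+U+\sigma_1\xi$, where $\theta=\mathbb E\{W\}=o(1)$ and $U=W-\theta+V$. The variable $U$ is centered. For $2\le i\le J$, its $i$th cumulant differs from that of $\sigma_0\xi$ by $\kappa_i-\hat\kappa_i$. Therefore
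$$c_j:=\mathbb E\{U^j\}-\mathbb E\{(\sigma_0\xi)^j\}\quad\text{satisfies}\quad|c_j|\lesssim\sum_{i=2}^j\sigma_0^{j-i}n^{-e_i}\qquad(2\le j\le J).$$

Expand $\phi_{\sigma_1}$ by Taylor's formula in $L_1$. The density of $Z+U+\sigma_1\xi$ then equals $f*\phi_\sigma+u+v$, where
$$\|u\|_1\le Cn^{-2},\qquad v=\sum_{j=2}^J\frac{(-1)^jc_j}{j!}\,f*\phi_{\sigma_1}^{(j)} .$$
By (2.6), $\|f*\phi^{(j)}_{\sigma_1}\|_f\lesssim\sigma^{-(j-\alpha)_+}$ and $f*\phi_\sigma\ge f/2$. Consequently
$$\|v\|_f\lesssim\sum_{i=2}^Jn^{-e_i+\rho(i-\alpha)_+}.$$
Every exponent is less than $-1/2$. For $i\le\alpha$ this follows from (2.5), and for $i>\alpha$ from $\rho<\rho_i$. By (2.7) with $Q=f$, the squared Hellinger distance from $f*\phi_\sigma$ is $o(1/n)$. The first $\lfloor(1-\varepsilon)n\rfloor$ outputs therefore give (2.2). □

## 4 From normal errors to regression data

We first remove the normal error at low frequencies. Then we hide the remaining discrepancy behind a random regression function.

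The first step requires sampling from a convolution with a signed kernel. We accept proposals with an unbiasedly estimated probability, as in the Bernoulli factories of Keane and O'Brien [9]. Signed kernels and rejection sampling are also used for reductions between experiments by Lou et al. [13].

**Lemma 4.1** *Let $g$ be an unknown density with $|g'|\le Mg$ and $\int e^{|z|/M}g(z)dz\le C$. Let $b$ and $\eta$ be powers of $n$ with exponents in $(-1,0)$. Let $K$ be supported on $[-1,1]$, with $|K|\le C$ and $\int K=1$. From $(1+\varepsilon)n$ independent observations from $g$ one can generate, up to total variation $o(1)$, $n$ independent observations from $(1-\eta)g+\eta K_b*g$.*

PROOF. Note that $K_b*g=(1+O(Mb))g$ is a density. Put $I_a=[ab,(a+1)b)$ and $\tilde I_a=I_{a-1}\cup I_a\cup I_{a+1}$. Give each observation in $I_a$ a label chosen uniformly from $\{a-1,a,a+1\}$. Label $a$ has probability $p_a=\frac13\int_{\tilde I_a}g$. Given this label, the observation has density $g/(3p_a)$ on $\tilde I_a$.

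Store $N=\lfloor\varepsilon n/2\rfloor$ observations, of which $N_a$ have label $a$. Call $a$ *rich* if $N_a\ge\Lambda^2$, and *poor* otherwise. Apply Chernoff's bound to the at most $n$ labels with $Np_a>\Lambda^2$. With probability tending to one,
$$Np_a\le2\max\{N_a,\Lambda^2\}\quad\text{for all }a. \tag{4.1}$$
Condition on stored labels satisfying (4.1).

Perform $\lceil8\eta n\rceil$ trials. In each, take the label $a$ of a new observation and draw $z$ uniformly from $I_a$. If $a$ is poor, accept $z$ with probability $1/3$. If $a$ is rich, take $\Lambda$ unused stored observations $R_i$ with label $a$, and accept $z$ with probability
$$\frac1\Lambda\sum_iK\big((z-R_i)/b\big),$$
truncated to $[0,1]$.

By (4.1), the expected number of trials with a rich label $a$ is $O(\eta N_a)$. It exceeds $N_a/\Lambda$ with probability at most $2^{-\Lambda}$. At a cost $o(1)$ we may therefore assume an unlimited supply for each rich label. Then the trials are i.i.d.

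The untruncated average has mean
$$\frac{b\,(K_b*g)(z)}{3p_a}=\frac13+O(Mb).$$
By Hoeffding's inequality, truncation changes this mean by $O(e^{-c\Lambda})$. The proposal density on $I_a$ is $p_a/b$. So accepted values have a density $g^*$ proportional to $(1+\chi)K_b*g$, where $\chi=O(e^{-c\Lambda})$ on rich intervals and $\chi=O(Mb)$ on poor ones.

The mass of $g$ outside $[-2M\ln n,2M\ln n]$ is $O(n^{-2})$. By (4.1), the poor intervals thus have total mass $\lesssim1/(nb)$. Hence
$$\int(g^*-K_b*g)^2/g\le C\int\chi^2g\lesssim b/n. \tag{4.2}$$

With probability tending to one, at least $2\eta n$ values are accepted. For each of the $n$ outputs, use the next accepted value with probability $\eta$, and a new observation otherwise. The accepted values suffice with probability tending to one. By (4.2), the squared Hellinger error per output is $o(1/n)$. □

We now introduce the *cell model with amplitude $r$*, where $r$ decreases as a power of $n$. Partition $[0,1]^d$ into $\asymp r^{-1/s}$ equal cubes. Let $\mu$ be uniform on the union of the concentric cubes of half the side length. Put $m=\sum_AU_A\psi_A$, where $\psi_A$ is a rescaled smooth bump supported in $A$ and equal to one on the inner cube. The $U_A$ are i.i.d. with a distribution $P$ on $[-r,r]$. If the constant in the number of cubes is small enough, then $\|m\|_\beta\le L/2$.

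Given the covariates, the responses in different cells are independent. In a cell with $k$ points they have density
$$\int\prod_{i=1}^kf(y_i-t)\,P(dt). \tag{4.3}$$
The cell counts satisfy
$$\mathbb E\Big\{\sum_Ak_A(k_A-1)\Big\}\le Cn^2r^{1/s},\qquad\max_Ak_A\le Cnr^{1/s}+\Lambda, \tag{4.4}$$
the latter with probability tending to one.

**Lemma 4.2** *Let $r\le r_0$, and let $P$ have density $\omega_r$, where $\omega$ is a fixed $C^\infty$ density supported on $[-1,1]$. Let $q$ be a positive $C^\infty$ density with $\|q^{(j)}\|_q\lesssim r^{1-j}$ for $1\le j\le J$. Suppose that the densities $f_0,f_1$ satisfy*
$$\|f_i-q\|_q\le\delta,\qquad f_1-f_0=F^{(J)},\qquad\|F\|_1\le n^{-2}r^J .$$
*If $n^2\delta^4r^{1/s}\to0$, then the total variation distance between the cell models with residual densities $f_0$ and $f_1$ tends to zero.*

PROOF. By (4.4) we may assume that all counts satisfy $k\le Cr^{-2}$. Write $f_i=q+(f_i-q)$ and expand (4.3) as $p_i=Q+u_i+v_i$. The three parts contain no, one, and at least two factors $f_i-q$.

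First consider the $j$th derivative in $t$, $j\le J$, of a product of at most $k$ factors $q(y_i-t)$. After division by the product, it is a linear combination of boundedly many sums
$$\sum_{i_1<\dots<i_l}\ \prod_{a=1}^l\frac{q^{(j_a)}}q(y_{i_a}-t),\qquad j_a\ge1,\quad\sum_aj_a=j .$$
The summands are orthogonal under the product density, because $\int q^{(j_a)}=0$. Thus the derivative has $L_1$ norm $\lesssim\max_lk^{l/2}r^{l-j}\lesssim r^{-j}$. Now
$$u_1-u_0=\sum_i\int F^{(J)}(y_i-t)\,\omega_r(t)\prod_{i'\ne i}q(y_{i'}-t)\,dt .$$
Integrating by parts $J$ times gives $\|u_1-u_0\|_1\lesssim k\|F\|_1r^{-J}\le kn^{-2}$.

We claim that
$$H^2(p_0,p_1)\le Ck(k-1)\delta^4+kn^{-2+o(1)}. \tag{4.5}$$
For $k=1$ this has just been proved. For $k\ge2$ and $k\delta^2>1$ it is trivial. In the remaining case, use orthogonality for fixed $t$, and then the convexity of $(x,y)\mapsto x^2/y$ and $(x,y)\mapsto x^4/y^3$. This yields
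$$\int\frac{v_i^2}Q\le(1+\delta^2)^k-1-k\delta^2\le k^2\delta^4,\qquad\int\frac{u_0^4}{Q^3}\le3k^2\delta^4 .$$
By Markov's inequality, $\{p_0<Q/2\}$ has $Q$-measure at most $Ck^2\delta^4$. So (2.7) gives (4.5). Summing over the cells and using (4.4) completes the proof. □

PROOF OF THEOREM 2.2 b). Since normal noise can be added, we may assume $\rho^+<\rho<1/2$. Choose $\rho^+<\rho'<\rho''<\rho$, and put
$$r=n^{-\rho'},\qquad b=n^{-\rho''},\qquad\sigma=n^{-\rho},\qquad\eta=\sigma^2/b^2 .$$
Fix $J>\alpha$ with $(b/r)^J\le n^{-3}$. Let $K$ be the polynomial of degree at most $J$ on $[-1,1]$ with
$$\int K=1,\qquad\eta b^j\int t^jK(t)\,dt=\mathbb E\{(\mathrm i\sigma\xi)^j\}\quad(1\le j\le J),$$
where $\mathrm i^2=-1$. The right sides are real and vanish for odd $j$, so $|K|\le C$. The signed measure
$$\pi=\big((1-\eta)\delta_0+\eta K_b\big)*\phi_\sigma,$$
with $\delta_0$ the unit mass at zero, has total mass one. For $1\le j\le J$ its $j$th moment is $\sigma^j\mathbb E\{(\xi_1+\mathrm i\xi_2)^j\}=0$.

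Apply Lemma 4.1 to the deconvolution data. It produces, up to total variation $o(1)$, independent variables $\theta+\tilde Z_i$, $i\le n$, where $\tilde Z_i$ has density $\tilde f=f*\pi$. By (2.6),
$$\|\tilde f-f\|_f\lesssim b^\alpha. \tag{4.6}$$
By Taylor's formula with integral remainder, $\pi-\delta_0$ is the $J$th distributional derivative of a function with $L_1$ norm at most $\int|t|^J|\pi|(dt)\le Cb^J$. Hence $\tilde f-f=F^{(J)}$ with $\|F\|_1\le n^{-2}r^J$.

Take a compactly supported $C^\infty$ kernel $\bar K$ with integral one and vanishing moments of orders $1,\dots,\ell$. Put $q=f*\bar K_r$. By (2.6), $q$ is a positive density with $\|q-f\|_f\lesssim r^\alpha$ and $\|q^{(j)}\|_q\lesssim r^{1-j}$ for $1\le j\le J$. So Lemma 4.2 applies to $f$ and $\tilde f$ with $\delta\lesssim r^\alpha$, because $\rho'(4\alpha+1/s)>2$.

Generate $m$ and $X_1,\dots,X_n$ from that cell model, and output the pairs $(X_i,\,m(X_i)+\theta+\tilde Z_i)$. Their distribution is within $o(1)$ of a mixture of regression models with residual density $f$ and regression function $m+\theta$. Finally, $\|m+\theta\|_\beta\le L$. □

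**Corollary 4.3** *Under the assumptions of Theorem 2.1, if $d/\beta<\min\{2(\alpha-1),4\}$, then $\mathcal R_n\succeq\mathcal D((1-\varepsilon)n,0)$ for every $0<\varepsilon<1$.*

PROOF. Here $\rho^-=\gamma>1/(2\alpha)$. Choose $1/(2\alpha)<\rho''<\rho<\gamma$. Apply Theorem 2.2 a) and then the sampling step of the last proof, each with a smaller $\varepsilon$. By (4.6), $H^2(\tilde f,f)=o(1/n)$. □

## 5 The limits of the comparison

To disprove $\mathcal E_n\succeq\mathcal E'_n$ we use two densities $f_0,f_1$. Suppose that a test between them in $\mathcal E'_n$ has a worst-case power exceeding its worst-case size by $c$. If the relation held, any two corresponding mixtures in $\mathcal E_n$ would have total variation distance at least $c-o(1)$.

In this section $q$ is the logistic density, and $\varphi_f$ is the characteristic function of $f$. For $T=n^\tau$ with $\tau>0$, for $0<a\le T^{-\alpha}$, and for a positive multiple $J$ of four, put
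$$f_{T,a}(z)=q(z)+aT^{-J}\frac{d^J}{dz^J}\big(q(z)\cos Tz\big).$$
For fixed $j\ge0$ and large $n$, the $j$th derivative of the second term is bounded by $2aT^jq$. Thus $f_{T,a}$ is a centered density that satisfies (2.1). So are its convolutions with centered distributions on $[-1,1]$. Since $\varphi_q(T)=\pi T/\sinh(\pi T)$,
$$\varphi_q(T)=O(e^{-T}),\qquad\varphi_{f_{T,a}}(T)=a/2+O(e^{-T}).$$

We need two facts about $\mathcal D(N,\sigma)$ with $N\asymp n$ and $\sigma=n^{-\rho}$.

**(D1)** If $\tau<\rho$, then for the densities just listed $\varphi_f(T)$ can be estimated with error $O_P(n^{-1/2})$. Indeed, center the data at their mean, and multiply their empirical characteristic function at $T$ by $e^{\sigma^2T^2/2}$. The centering contributes $O_P(n^{-1/2})$, because $T|\varphi_f(T)|$ is bounded.

**(D2)** If $\tau>\rho$ and $J$ is large, then $q$ and $f_{T,a}$ are asymptotically indistinguishable. Indeed, $\|(f_{T,a}-q)*\phi_\sigma\|_1\le C(\sigma T)^{-J}\le n^{-2}$.

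The next lemma exchanges a cumulant between the residual and the regression function. For the variance, constructions of this kind are known; see [20]. Fix $j\ge2$, and let $\mathcal L_j$ be the $j$th Legendre polynomial. Let $P_0,P_1$ have the densities $(1\pm\mathcal L_j(t/r))/(2r)$ on $[-r,r]$. They are centered, their first $j-1$ moments agree, and their $j$th moments differ by $cr^j$.

**Lemma 5.1** *Let $1\le T\le1/r$, and let $f$ be a positive density with $\|f^{(i)}\|_f\le CT^{(i-\alpha)_+}$ for $1\le i\le j$. Put $f_0=f*P_1$ and $f_1=f*P_0$. Let $p_i$ be the density (4.3) formed with $f_i$ and $P_i$. If $kr^2\le n^{-c}$, then*
$$H^2(p_0,p_1)\le Cr^{2j}\sum_{l=2}^j\binom klT^{2(j-l+1-\alpha)_+}+n^{-2}.$$

PROOF. Put $h_i(y,t)=f_i(y-t)/f(y)-1$ for $|t|\le r$. Then
$$|h_i|\le Cr\le C/T,\qquad|\partial_t^bh_i|\le CT^{(b-\alpha)_+}\ \ (1\le b\le j),\qquad|h_0-h_1|\le Cr^jT^{(j-\alpha)_+}.$$
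Let $Q=f^{\otimes k}$ and
$$D_l=\int h_0(\cdot,t)^{\otimes l}P_0(dt)-\int h_1(\cdot,t)^{\otimes l}P_1(dt).$$
As $h_i(\cdot,t)$ has mean zero under $f$, orthogonality gives
$$\int\frac{(p_0-p_1)^2}Q\le\sum_{l\ge1}\binom kl\sup|D_l|^2 .$$
We have $D_1=0$, because $f_0*P_0=f_1*P_1$. For $l\ge j$ we use $|D_l|\le(Cr)^l$. These terms sum to at most $C\binom kjr^{2j}$.

For $2\le l<j$ we show that $|D_l|\le Cr^jT^{(j-l+1-\alpha)_+}$. Replacing $h_1$ by $h_0$ costs at most $Cr^{l-1+j}T^{(j-\alpha)_+}$, which is within this bound. After the replacement, moment matching bounds the difference by $Cr^j\sup|\partial_t^jh_0^{\otimes l}|$. In Leibniz's formula, a factor differentiated $b\ge0$ times is $O(T^{b-1})$, and it is $O(T^{b-\alpha})$ if $b\ge\alpha$. So a product is $O(T^{j-l+1-\alpha})$ if some factor has $b\ge\alpha$. Otherwise it is $O(1)$.

Finally, by Jensen's inequality,
$$\ln(p_0/Q)\ge\sum_{i=1}^k\int\ln(1+h_0(y_i,t))\,P_0(dt).$$
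Under $Q$ the summands are independent, bounded by $Cr$, and have mean at least $-Cr^2$. By Hoeffding's inequality, $\{p_0<Q/2\}$ has $Q$-measure at most $e^{-c/(kr^2)}\le n^{-2}$. Now apply (2.7) with $u=0$. □

PROOF OF THEOREM 2.2 c). Use Lemma 5.1 with $j=2$, $f=q$, $T=1$ and $r=\delta n^{-1/4}$, where $\delta$ is a small constant. Since $1/s\ge4$, (4.4) bounds the total variation distance of the two cell models by
$$C(n^2r^{4+1/s})^{1/2}+o(1)\le C\delta^4+o(1).$$
The variances of $f_0$ and $f_1$ differ by $c\delta^2n^{-1/2}$. By the central limit theorem, a test based on the sample variance of the deconvolution data has power minus size at least $c\delta^2-o(1)$, for all shifts $\theta$. For small $\delta$ this contradicts (2.2). □

PROOF OF THEOREM 2.2 d). The assumption means $\gamma<1/(2\alpha)$.

*Failure of (2.3) for $\rho<\gamma$.* Take $\rho<\tau<\gamma$ and $a=T^{-\alpha}$, so that $a\sqrt n\to\infty$. By Lemma 3.1, $T\sup|W|\to0$. Hence the empirical characteristic function of the retained residuals at $T$ equals $\varphi_f(T)(1+o(1))+O_P(n^{-1/2})$. It separates $q$ from $f_{T,a}$, uniformly in $m$ and $\mu$. By (D2), the deconvolution data do not.

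*Failure of (2.2) for $\rho>\gamma$.* Take $\gamma<\tau<\min\{\rho,1/(2\alpha)\}$ and $a=n^{-1/2}\ln n$. By (D1), the deconvolution data separate $q$ from $f_{T,a}$. For large $J$, Lemma 4.2 applies with $r=r_0$, $\delta=2a$ and $\|F\|_1\le T^{-J}$. So the regression data do not separate them.

*Failure of (2.2) for $\rho^-<\rho\le\gamma$.* By c) we may assume $d<4\beta$. Then there is a $j>\alpha$ with $0<\rho_j<\rho$. Choose $\tau\in(\rho_j,\rho)$ close to $\rho_j$. Next choose $\lambda>e_j/j$ so close to $e_j/j$ that
$$\tau(j-\alpha)-j\lambda>-1/2. \tag{5.1}$$
Use Lemma 5.1 with $r=n^{-\lambda}$ and $f=f_{T,T^{-\alpha}}$. Since $\lambda>\gamma>\tau$, we have $rT\to0$ and
$$|\varphi_{f_0}(T)-\varphi_{f_1}(T)|\asymp T^{-\alpha}(rT)^j .$$
By (5.1) and (D1), the deconvolution data separate $f_0$ from $f_1$.

At $\lambda=e_j/j$ we have $1-\lambda/s=(2e_j-1)/(j-1)>0$. So by (4.4) we may assume that all cell counts are at most $Cn^{1-\lambda/s}$. In particular, $kr^2\le Cn^{1-\lambda/\gamma}\le n^{-c}$. Summed over the $O(n^{\lambda/s})$ cells, the $l$th term in Lemma 5.1 is $O(n^{E_l})$, where
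$$E_l=1+(l-1)(1-\lambda/s)-2j\lambda+2\tau(j-l+1-\alpha)_+ .$$
At $(\lambda,\tau)=(e_j/j,\rho_j)$ this equals
$$(2e_j-1)\Big[\frac{l-1}{j-1}+\Big(1-\frac{l-1}{j-\alpha}\Big)_+-1\Big].$$
For $2\le l<j$ this value is negative, because $\alpha>1$. It remains negative for nearby $\lambda$ and $\tau$. For $l=j$ it is zero, but $E_j$ does not depend on $\tau$ and decreases strictly in $\lambda$. Thus all $E_l$ are negative for our choice, and the two cell models are asymptotically indistinguishable. □

In the last part the covariates carry information that the residuals alone lack. The test uses close pairs, as does the variance estimate in [18].

PROOF OF THEOREM 2.2 e). With $c_0$ from Lemma 3.1, put
$$\tau_0=\frac{1+(2+c_0)\gamma}{4\alpha+c_0}.$$
The assumption $\rho^+>\gamma$ is equivalent to $\tau_0>\gamma$, and $\tau_0=\rho^+$ if $\beta\le1$. It suffices to disprove (2.3) for $\rho<\tau_0$. Choose $\max\{\rho,\gamma\}<\tau<\tau_0$ and $a=T^{-\alpha}$. By (D2), we only need a regression test that separates $q$ from $f_{T,a}$.

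Lemma 3.1 divides $S$ into $B\lesssim nr_0^2(Tr_0)^{c_0}$ sets on which $T\Delta$ varies by at most one. Since $\tau<\tau_0$, we have $a^4n^2/B\to\infty$. Take $N=\lfloor n/2\rfloor$ retained observations, with residuals $R_i=Y_i-m_n(X_i)$. Let $N_A$ of them fall in the set $A$, and put
$$\Psi=\sum_{A:\,N_A\ge2}\frac1{N_A}\sum_{\substack{i\ne k\\X_i,X_k\in A}}\cos\big(T(R_i-R_k)\big),\qquad N^*=\sum_A(N_A-1)_+ .$$

Given the training samples, convexity yields
$$\mathbb E\{N^*\}\ge N-B+B(1-1/B)^N\ge c\min\{n,n^2/B\}.$$
Deleting an observation changes $N^*$ by at most one, and changes it for at most $2N^*$ observations. By the Efron–Stein inequality, $\operatorname{Var}N^*\le2\mathbb E\{N^*\}$. Hence, with probability tending to one, $N^*\ge c\min\{n,n^2/B\}$. On this event
$$\frac{(a^2N^*)^2}{\min\{B,N^*\}}\ge\frac{ca^4n^2}B\to\infty. \tag{5.2}$$

Now condition also on the retained covariates. Each cosine has mean $|\varphi_f(T)|^2\cos\big(T(\Delta(X_i)-\Delta(X_k))\big)$. So the mean of $\Psi$ is at least $ca^2N^*$ under $f_{T,a}$, and it is $o(a^2N^*)$ under $q$.

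Write $e^{\mathrm iTR_i}$ as the sum of its mean, of modulus at most $a$, and a bounded centered variable. In the contribution of $A$ to $\Psi$, the linear part has variance $O(a^2N_A)$ and the quadratic part has variance $O(1)$. Under both densities, therefore,
$$\operatorname{Var}\Psi\le C\big(a^2N^*+\min\{B,N^*\}\big).$$
By (5.2) this is $o((a^2N^*)^2)$. Chebyshev's inequality shows that the test rejecting $q$ for $\Psi>ca^2N^*/2$ is consistent, uniformly in $m$ and $\mu$. □
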